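# Qubit-Independent Sample Complexity of Clifford-Encoded Measurement Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum sample complexity of a measurement class can be bounded by its shadow norm times the logarithm of its number of extreme points. Closing a class on $q$ qubits under the Clifford group preserves the Clifford shadow norm, but can add $\Theta(q^2)$ to the logarithm. We ask whether a learner must pay for these new extreme points. It need not when the class acts on $k$ qubits and checks that the others are zero. If $\mathcal C^*$ is the set of extreme points before the closure, then $O\big((\log|\mathcal C^*|+k^2+\log^2\frac1\epsilon)/\epsilon^2\big)$ samples suffice for agnostic learning, for every $q$. As a consequence, circuits with arbitrarily many Clifford gates, $t$ non-Clifford gates and a final all-zero test have sample complexity $\Theta(t^2/\epsilon^2)$ for $\log\frac1\epsilon\le t\le q$. In contrast, every risk minimizer over this class needs $\Omega(q)$ samples, and shadow risk minimization needs $\Omega(q^2)$. Our learner builds a predictor outside the class from a few Bell measurement outcomes.

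## I. Introduction

In quantum probably approximately correct (QPAC) learning [2], a learner receives quantum states with classical labels. It must describe a measurement that predicts the label almost as well as the best member of a concept class. Nothing is assumed about the states or the labels.

Heidari and Szpankowski [1] approach this problem by quantum shadow risk minimization (QSRM), which estimates losses from classical shadows [3] and minimizes the estimate. Their bound is $O(V_{\mathcal C^*}\log|\mathcal C^*|/\epsilon^2)$. Here $\mathcal C^*$ is the set of extreme points of the convex closure of the class, and $V_{\mathcal C^*}$ is its squared shadow norm. With Clifford shadows and bounded Hilbert–Schmidt norm, $V_{\mathcal C^*}$ is a constant, and the order $\log|\mathcal C^*|$ is optimal in the worst case.

The two factors respond differently to the group that generates the shadows. Adding all Clifford conjugates of the predictors does not change $V_{\mathcal C^*}$, yet it can multiply $|\mathcal C^*|$ by $2^{\Theta(q^2)}$. *Does a learner have to pay for these extreme points?*

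The simplest instance is the orbit of $|0\rangle\langle0|^{\otimes q}$, the class of projectors onto stabilizer states. Naming even one such state takes $\Omega(q)$ copies, so one expects the cost to grow with $q$. However, the QPAC criterion in [1] asks only for a good measurement, which need not belong to the class. We show that the cost of finding one does not grow with $q$.

### A. Main Contributions

**Bounds independent of the number of qubits.** We consider any class on $k$ qubits placed inside an unknown stabilizer code on $q$ qubits. The unknown code adds only $O\big((k+\log\frac1\epsilon)^2/\epsilon^2\big)$ to the usual $O(\log|\mathcal C^*|/\epsilon^2)$ bound for the $k$-qubit class (Theorem 1). This gives the tight rate $\Theta(t^2/\epsilon^2)$ for circuits with $t$ non-Clifford gates and an all-zero test (Theorem 2). It also gives the rate $(k+1)/\epsilon^2$, up to logarithms of $1/\epsilon$, for projectors onto stabilizer codes with $k$ logical qubits (Theorem 3).

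**Bell list learning algorithm.** The algorithm measures pairs of samples in the Bell basis, forms a list of predictors whose length is independent of $q$, and selects one of them. Both the joint measurements and the freedom to leave the class are necessary (Proposition 2). For stabilizer projectors at constant accuracy, the comparison is as follows.

| Output | Measurements on the samples | Samples |
|---|---|---|
| In the class | Single-copy, nonadaptive (includes QSRM) | $\Omega(q^2)$ |
| In the class | Arbitrary | $\Omega(q)$ |
| Arbitrary | Single-copy, nonadaptive | $\Omega(q)$ |
| Arbitrary | Single-copy, adaptive | $\Omega(\log q)$ |
| Arbitrary | Two copies at a time | $O(1)$ |

## II. Model Formulation

**Notations.** Let $d=2^q$. The Hermitian Pauli operators are $P_x$, $x\in\mathbb F_2^{2q}$. They satisfy $P_xP_z=(-1)^{[x,z]}P_zP_x$, where $[\cdot,\cdot]$ is the symplectic form. For a subspace $W$, we write $W^\perp$ for its complement under this form. An *effect* is an operator $0\le M\le I$. Entropies are in nats, implied constants are absolute, and $0<\epsilon\le1/2$.

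### A. Quantum Learning Model

We use labels $y\in\{\pm1\}$ and the 0–1 loss. A predictor is identified with its effect $M$ for the outcome $+1$. A data distribution $D$ is described by operators $\rho_+,\rho_-\ge0$ of total trace one, and each sample is in the state $\sum_y\rho_y\otimes|y\rangle\langle y|$. Put $\tau=\rho_++\rho_-$ and $\Delta=\rho_+-\rho_-$. The expected loss is

$$L_D(M)=\operatorname{tr}\rho_+-\operatorname{tr}(M\Delta).\tag{1}$$

**Definition 1 (QPAC [1], [2]).** The sample complexity $n_{\mathcal C}(\epsilon)$ is the least $n$ for which some measurement on $n$ samples has the following property. For every $D$, with probability at least $2/3$, it returns the classical description of an effect $H$ with $L_D(H)\le\inf_{M\in\mathcal C}L_D(M)+\epsilon$.

Repetition followed by validation on fresh samples gives any higher confidence. We call a learner *proper* if its output always lies in the convex closure of $\mathcal C$.

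**Definition 2.** Let $\mathcal C$ be a class of effects on $k\le q$ qubits. Its *Clifford encoding* is

$$\mathcal E_q(\mathcal C)=\big\{U\big(M_0\otimes|0\rangle\langle0|^{\otimes(q-k)}\big)U^\dagger:\ M_0\in\mathcal C,\ U\text{ a Clifford unitary}\big\}.$$

The encoding preserves Hilbert–Schmidt norms. The choice $k=0$, $\mathcal C=\{1\}$ gives the stabilizer projectors.

### B. Related Works

For general finite classes, the shadow norm can be removed by collective measurements. The following selection bound comes from the argument of Chen, O'Donnell, Pelecanos and Wright [4, Appendix A]. We reproduce the short proof in Section IV-F.

**Fact 1.** Given $N$ predictors and $n$ samples, one can select a predictor whose loss exceeds the smallest of the $N$ losses by at most $\sqrt{(\ln N)/n}$ in expectation.

Applied directly to stabilizer projectors, this still requires order $q^2$ samples. The treatments of measurement classes in [5], [6] concern proper learners. Bounds in terms of circuit size [7], [8] count Clifford gates like any other unknown gate.

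Bell sampling is the standard tool for learning stabilizer states [9] and states with few non-Clifford gates [10], [11], also in the agnostic setting [12]. These algorithms output a state, which requires $\Omega(q)$ copies. Stabilizer testing uses a constant number of copies [13], but outputs a single bit.

A noiseless special case of our result follows from known facts. If all positive samples equal one stabilizer state, then differences of Bell outcomes are random elements of its stabilizer group, up to sign [9], [13], and such elements can be used to verify the state [14]. For general data, the outcomes need not lie in that group or be uniform on it. To our knowledge, no earlier agnostic learning bound for these classes is independent of $q$.

## III. Main Results

We first describe the measurement and the predictors built from its outcomes. The algorithm and the sample complexity bounds follow.

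### A. Bell Sampling from the Training Set

Let $|\Phi\rangle=d^{-1/2}\sum_j|j,j\rangle$ and $|\Phi_x\rangle=(P_x\otimes I)|\Phi\rangle$. Define $\kappa(z)\in\{\pm1\}$ by $P_z^{\mathsf T}=\kappa(z)P_z$. Then

$$(P_z\otimes P_z)|\Phi_x\rangle=\kappa(z)(-1)^{[x,z]}|\Phi_x\rangle.\tag{2}$$

We take two samples, discard their labels, and measure in this basis. The outcome $x$ has probability

$$b(x)=\tfrac1d\operatorname{tr}(P_x\tau P_x\tau^{\mathsf T})\le\tfrac1d.\tag{3}$$

### B. Predictors from a Few Outcomes

Take vectors $w_1,\dots,w_r\in\mathbb F_2^{2q}$, signed $k$-qubit Pauli operators $Q_1,\dots,Q_r$, and a $k$-qubit effect $M_0$. The operator $Q_i$ is a guess for the action of $P_{w_i}$ on the unknown code space. For $a\in\{0,1\}^r$, put $P^a=P_{w_1}^{a_1}\cdots P_{w_r}^{a_r}$ and $Q^a=Q_1^{a_1}\cdots Q_r^{a_r}$. Define

$$H(w,Q,M_0)=\frac{\sum_a\overline{\operatorname{tr}(M_0Q^a)}\,P^a}{\sum_a|\operatorname{tr}Q^a|}.\tag{4}$$

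For $0<\eta\le1/2$, set

$$\lambda=\lceil\ln(30\cdot4^k/\eta)\rceil,\qquad m=\lceil8\lambda/\eta^2\rceil,\qquad s=20\lambda.\tag{5}$$

**Proposition 1.** Let $M$ be a Clifford encoding of $M_0$ with $\operatorname{tr}(M\Delta)\ge\eta$, and draw $x_1,\dots,x_m$ independently from $b$. With probability at least $5/6$, there are indices $j_0<\dots<j_r$ with $r<s$, and signed Pauli operators $Q_1,\dots,Q_r$, with the following property. For $w_i=x_{j_i}+x_{j_0}$, the operator $H=H(w,Q,M_0)$ is an effect and

$$L_D(H)\le L_D(M)+2\eta.$$

The proof is in Section IV-A. It shows that $H$ is a rescaled sum of the conjugates $P_zMP_z$ that the chosen outcomes fail to exclude. Exponentially many conjugates may remain. However, any conjugate that predicts noticeably worse than $M$ is likely to be excluded, and the others do little harm.

### C. The Learning Algorithm

Given the outcomes, the indices and the operators $Q_i$ take only $O(\lambda^2)$ bits to specify, so the learner can list all possibilities. Forming a list from unlabeled data and then selecting with labels is a classical strategy; see [15].

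> **Algorithm 1: Bell list learning**
>
> **Input:** the extreme points $\mathcal C^*$ of the $k$-qubit class, the accuracy $\epsilon$, and the training samples.
>
> 1. Set $\eta=\epsilon/3$ and choose $m,s$ by (5).
> 2. Measure $m$ pairs of samples in the Bell basis, obtaining $x_1,\dots,x_m$.
> 3. Start a list with the zero effect.
> 4. For all $r<s$, all $j_0<\dots<j_r$, all signed Pauli operators $Q_1,\dots,Q_r$ and all $M_0\in\mathcal C^*$, form (4) with $w_i=x_{j_i}+x_{j_0}$. Add it to the list if it is an effect.
> 5. Apply Fact 1 to the list with the remaining samples, and return the selected predictor.

**Theorem 1.** Let $\mathcal C$ be a class on $k$ qubits with $\mathcal C^*$ finite. For every $q\ge k$, Algorithm 1 agnostically QPAC learns $\mathcal E_q(\mathcal C)$, and

$$n_{\mathcal E_q(\mathcal C)}(\epsilon)=O\!\left(\frac{\log|\mathcal C^*|+\big(k+\log\frac1\epsilon\big)^2}{\epsilon^2}\right).$$

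**Remark 1.** Neither $\log|\mathcal C^*|$ nor $k^2$ can be improved in general. A class that shatters $v$ basis states needs $\Omega(v/\epsilon^2)$ samples for small $\epsilon$, by the classical VC lower bound [16]. The diagonal projectors on $k$ qubits have $v=\log_2|\mathcal C^*|$.

For the term $k^2$, let $k$ be even. Let $\mathcal C$ contain only the projector onto the strings $(u,u')\in\mathbb F_2^{k/2}\times\mathbb F_2^{k/2}$ with $u\cdot u'=1$. On inputs $(u,0)$, its conjugates by CNOT circuits compute all quadratic forms in $u$. These shatter the $\binom{k/2}{2}$ strings of weight two.

**Remark 2.** Step 5 can instead test each listed predictor on its own fresh samples. The sample size is then larger but still independent of $q$, and no measurement acts on more than two samples.

### D. Circuits and Codes

Let $\mathcal V_{q,t}$ consist of the effects $C|0\rangle\langle0|^{\otimes q}C^\dagger$, where the circuit $C$ has any number of Clifford gates and at most $t$ Pauli rotations $e^{i\theta P}$. The layout and the angles are arbitrary. Such a predictor applies $C^\dagger$ and reports $+1$ when every qubit reads zero. Let $\mathcal T_{q,t}\subseteq\mathcal V_{q,t}$ be the subclass given by Clifford+$T$ circuits with at most $t$ $T$-gates.

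**Theorem 2.** For all $q$ and $t$, both $\mathcal V_{q,t}$ and $\mathcal T_{q,t}$ have sample complexity $O\big((t+\log\frac1\epsilon)^2/\epsilon^2\big)$. For $4\le t\le q$ and $\epsilon\le1/16$, both have sample complexity $\Omega(t^2/\epsilon^2)$.

For code projectors, the dependence on $k$ is linear and the output is especially simple.

**Theorem 3.** Let $k<q$ and let $\epsilon$ be below an absolute constant. The class $\mathcal S_{q,k}$ of projectors onto stabilizer codes with $k$ logical qubits satisfies

$$\Omega\!\left(\frac{k+1}{\epsilon^2}\right)\le n_{\mathcal S_{q,k}}(\epsilon)\le O\!\left(\frac{(k+\log\frac1\epsilon)\log\frac1\epsilon}{\epsilon^2}\right).$$

The upper bound is attained by a learner that outputs a conjunction of $O(\log\frac1\epsilon)$ commuting Pauli checks.

The case $k=q-1$ shows that the all-zero test matters in Theorem 2. Clifford circuits that read only one output qubit need $\Omega(q)$ samples.

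### E. Limits of Risk Minimization

**Proposition 2.** Let $\epsilon=1/20$ and $t\ge0$. A QPAC learner for $\mathcal T_{q,t}$ or $\mathcal V_{q,t}$ needs

1. $\Omega(q)$ samples if it is proper;
2. $\Omega(q)$ samples if it uses nonadaptive single-copy measurements;
3. $\Omega(q^2)$ samples if both restrictions hold;
4. $\Omega(\log q)$ samples if it measures the samples one at a time, adaptively.

Item 1 covers every method that estimates all losses in the class and minimizes the estimate. Item 3 covers QSRM with any ensemble and any estimator. The proof uses standard information bounds of the kind used for state identification in [17]. For the related testing problem, stronger adaptive lower bounds are given in [18], [19].

## IV. Proof of the Main Results

### A. Proof of Proposition 1

Write $M=JM_0J^\dagger$, where $J|\phi\rangle=U(|\phi\rangle\otimes|0\rangle^{\otimes(q-k)})$. Let $\Pi=JJ^\dagger$, so that $0\le M\le\Pi$. Let $G\subseteq\mathbb F_2^{2q}$ be the subspace labeling the Pauli operators that act as $\pm1$ on the range of $\Pi$. Then $G\subseteq G^\perp$, $|G|=2^{q-k}$ and $|G^\perp|=2^{q+k}$.

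The projector $P_z\Pi P_z$ depends only on the coset $z+G^\perp$. Distinct cosets give the orthogonal syndrome spaces of the code, whose projectors sum to $I$. The effect $M_z=P_zMP_z$ depends only on $z+G$. Hence

$$g(z)=\operatorname{tr}(M_z\Delta)$$

is a function on $Z=\mathbb F_2^{2q}/G$. We have $|g(z)|\le\operatorname{tr}(P_z\Pi P_z\tau)$, and each coset of $G^\perp$ contains $4^k$ cosets of $G$. Therefore

$$\sum_{z\in Z}|g(z)|\le4^k.\tag{6}$$

Let $R$ project onto the common $+1$ eigenspace of the operators $P_z\otimes P_z$, $z\in G$. Then $R\ge\Pi\otimes\Pi$. By (2), $R=\sum_{x\in A}|\Phi_x\rangle\langle\Phi_x|$ for a coset $A$ of $G^\perp$. In particular,

$$b(A)\ge(\operatorname{tr}\Pi\tau)^2\ge g(0)^2\ge\eta^2.\tag{7}$$

The first lemma shows that the outcomes in $A$ detect every Pauli conjugation that changes the loss.

**Lemma 1.** For every $z\in\mathbb F_2^{2q}$ and $c\in\mathbb F_2$,

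$$b\{x\in A:[x,z]=c\}\ge\tfrac18\big(g(0)-g(z)\big)^2.$$

*Proof.* Let $F=P_z\otimes P_z$. By (2), the event corresponds to the projector $R'=R(I\pm F)/2$ for one of the two signs. For $\rho\ge0$, put $\xi=\sqrt\rho\otimes\sqrt\rho$ and $E=\sqrt M\otimes\sqrt M$. In Hilbert–Schmidt norm,

$$\|E\xi\|_2=\operatorname{tr}(M\rho),\qquad\|EF\xi\|_2=\operatorname{tr}(M_z\rho).$$

Since $E^2\le\Pi\otimes\Pi\le R$, the triangle inequality gives

$$|\operatorname{tr}((M-M_z)\rho)|\le\|E(I\pm F)\xi\|_2\le\|R(I\pm F)\xi\|_2=2\sqrt{\operatorname{tr}(R'\rho^{\otimes2})}.$$

Apply this to $\rho_+$ and $\rho_-$, and put $\beta_y=\operatorname{tr}((M-M_z)\rho_y)$. Since $\tau^{\otimes2}\ge\rho_+^{\otimes2}+\rho_-^{\otimes2}$,

$$\operatorname{tr}(R'\tau^{\otimes2})\ge\tfrac14(\beta_+^2+\beta_-^2)\ge\tfrac18(\beta_+-\beta_-)^2.$$

Finally, $\beta_+-\beta_-=g(0)-g(z)$. ∎

The second lemma identifies the predictor (4) when the guesses $Q_i$ are correct.

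**Lemma 2.** Let $w_1,\dots,w_r\in G^\perp$ span $W$. Let $Q_i$ be the signed Pauli operator with $P_{w_i}J=JQ_i$. Then $H=H(w,Q,M_0)$ is an effect, and

$$\operatorname{tr}(H\Delta)=\frac1{|K|}\sum_{z\in W^\perp/G}g(z),\qquad K=(W^\perp\cap G^\perp)/G.\tag{8}$$

*Proof.* The operators $Q_i$ exist because $U^\dagger P_{w_i}U$ is a signed Pauli operator that is diagonal on the last $q-k$ qubits.

Fix $a$ and put $w=\sum_ia_iw_i$. Then $P^a$ is a phase times $P_w$, and $P^aJ=JQ^a$. So the term indexed by $a$ in the numerator of (4) equals $\operatorname{tr}(MP_w)P_w$. Also, $|\operatorname{tr}Q^a|$ equals $2^k$ if $w\in G$ and $0$ otherwise. Every $w\in W$ arises from equally many $a$, so

$$H=\frac1{2^k|W\cap G|}\sum_{w\in W}\operatorname{tr}(MP_w)P_w.\tag{9}$$

Averaging over conjugations by $W^\perp$ keeps exactly the Pauli components in $W$:

$$\frac1{|W^\perp|}\sum_{z\in W^\perp}M_z=\frac1d\sum_{w\in W}\operatorname{tr}(MP_w)P_w.$$

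Moreover, $|W^\perp|/|W^\perp\cap G^\perp|=|W+G|/|W|=2^{q-k}/|W\cap G|$. Combining these identities gives

$$H=\frac1{|W^\perp\cap G^\perp|}\sum_{z\in W^\perp}M_z.$$

Group this sum by cosets of $W^\perp\cap G^\perp$. Each coset contributes an average of effects supported on one syndrome space, and different cosets use different spaces. Thus $0\le H\le I$. Since $G\subseteq W^\perp\cap G^\perp$, taking the trace against $\Delta$ gives (8). ∎

It remains to show that a few outcomes suffice. Let $\nu$ be $b$ conditioned on $A$, and fix $x^\circ\in A$. For $z\in Z$ and $x\in A$, put $\chi_z(x)=[x+x^\circ,z]$. This is well defined and identifies $Z$ with the dual space of $G^\perp$. Call $z$ *biased* if one value of $\chi_z$ has $\nu$-probability above $3/4$. The next lemma is Chang's inequality, with the entropy proof of [20].

**Lemma 3.** The span $\Lambda$ of the biased elements has dimension at most $16\lambda$.

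*Proof.* By (3) and (7), $\nu(x)\le1/(d\eta^2)$. As $|A|=2^kd$, the entropy of $\nu$ is at least $\ln|A|-\ln(2^k/\eta^2)$.

Choose a basis of $\Lambda$ consisting of biased elements and extend it to a basis of $Z$. The corresponding bits $\chi_z(x)$ determine $x$. A biased bit has entropy at most $\ln2-1/8$. By subadditivity, the entropy of $\nu$ is at most $\ln|A|-(\dim\Lambda)/8$. Hence $\dim\Lambda\le8\ln(2^k/\eta^2)\le16\lambda$. ∎

We now choose the outcomes. By (5) and (7), the expected number of outcomes in $A$ is at least $8\lambda$. By the Chernoff bound, there are at least $4\lambda$ of them, except with probability $e^{-\lambda}\le1/30$.

On this event, select the first $4\lambda$ outcomes in $A$, and let $x_{j_0}$ be the first. Each outcome $x_j\in A$ defines a linear functional $z\mapsto[x_j+x_{j_0},z]$ on $\Lambda$. Select at most $\dim\Lambda$ further outcomes in $A$, so that the selected functionals span all of these. In total, at most $20\lambda=s$ outcomes are selected. Let $W\subseteq G^\perp$ be the span of their differences.

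Call $z\in Z$ *bad* if $g(z)<g(0)-\eta$, and say that it *survives* if $z\in W^\perp/G$. A fixed bad $z$ survives with probability at most $2e^{-\lambda}$, as the following two cases show.

- If $z$ is not biased, survival forces $\chi_z$ to be constant on the first $4\lambda$ outcomes in $A$. These are independent with law $\nu$, so the probability is at most $2(3/4)^{4\lambda}\le2e^{-\lambda}$.
- If $z$ is biased, then $z\in\Lambda$, and survival forces $\chi_z$ to be constant on all outcomes in $A$. By Lemma 1, the probability is at most $2(1-\eta^2/8)^m\le2e^{-\lambda}$.

Give $z$ the weight $|g(z)|+\mathbf 1\{z\in G^\perp/G\}$. By (6), the total weight is at most $2\cdot4^k$. The expected weight of the bad survivors is therefore at most $4\cdot4^ke^{-\lambda}\le4\eta/30$. By Markov's inequality, with probability at least $1-1/30-4/30=5/6$, the selection is possible and this weight is below $\eta$.

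Suppose this happens, and consider (8). Elements of $K$ have weight at least one, so none is bad. Their terms contribute at least $g(0)-\eta$. Every other survivor that is not bad has $g(z)\ge g(0)-\eta\ge0$. The bad survivors contribute at least $-\eta$. Thus $\operatorname{tr}(H\Delta)\ge g(0)-2\eta$, and (1) completes the proof. ∎

### B. Proof of Theorem 1

The loss is affine, and the Clifford group is finite up to phases. So, as in the extreme-point reduction of [1], the optimal loss is attained by an encoding $M$ of some $M_0\in\mathcal C^*$.

If $\operatorname{tr}(M\Delta)<\eta$, the zero effect has loss at most $L_D(M)+\eta$. Otherwise Proposition 1 applies. In both cases, with probability at least $5/6$, the list contains a predictor with loss at most $L_D(M)+2\eta$.

There are at most $(em/s)^s$ sets of at most $s$ indices, and there are $2^{2k+1}$ signed Pauli operators on $k$ qubits. The length of the list is therefore at most

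$$N=1+(em/s)^s\,2^{(2k+1)s}\,|\mathcal C^*|,\qquad\text{where}\quad\ln N\le\ln|\mathcal C^*|+O(\lambda^2).$$

Use $\lceil36\eta^{-2}\ln N\rceil$ samples in Step 5. By Fact 1 and Markov's inequality, the selected predictor is within $\eta$ of the best in the list with probability at least $5/6$. Its excess loss is thus at most $3\eta=\epsilon$ with probability at least $2/3$. Adding the $2m$ samples of Step 2 gives the stated bound. ∎

### C. Proof of Theorem 2

*Upper bound.* We use the known compression of non-Clifford gates onto few qubits; see [10], [11]. Moving all Clifford gates to the start of the circuit gives

$$C|0\rangle^{\otimes q}=e^{i\theta_tP_{z_t}}\cdots e^{i\theta_1P_{z_1}}|S\rangle$$

for a stabilizer state $|S\rangle$. Let $k=\min(t,q)$. Commuting with all the $P_{z_j}$ imposes at most $t$ linear conditions on the stabilizer group of $|S\rangle$. We can therefore choose its $q$ generators so that the last $q-k$ commute with every $P_{z_j}$.

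Take a Clifford unitary $U$ that maps the single-qubit Pauli-$Z$ operators to these generators. Then each $U^\dagger P_{z_j}U$ is diagonal on the last $q-k$ qubits. Up to a phase,

$$C|0\rangle^{\otimes q}=U\big(e^{i\theta_tQ_t}\cdots e^{i\theta_1Q_1}|0\rangle^{\otimes k}\otimes|0\rangle^{\otimes(q-k)}\big)$$

for signed $k$-qubit Pauli operators $Q_j$.

If $t\ge1$, round each angle to a multiple of $\epsilon/(4t)$. This moves the vector by at most $\epsilon/4$, and hence changes the loss by at most $\epsilon/2$. The rounded $k$-qubit projectors form a finite class whose size has logarithm $O(t^2+t\log\frac1\epsilon)$. Theorem 1 at accuracy $\epsilon/2$ gives the bound for $\mathcal V_{q,t}$, and hence for its subclass.

*Lower bound.* We place order $t^2$ free signs in a circuit with $t$ $T$-gates, in the spirit of the state preparation method of [21]. We then apply Assouad's method.

Let $p$ be the largest power of two with $p\le t/4$. Use two registers of $p$ qubits, and leave all other qubits in $|0\rangle$. Let $e_i$ be the string with a single one in position $i$, and let $|\mathbf 0\rangle$ be the all-zero state. Clifford gates prepare $(|\mathbf 0\rangle+|e_1,e_1\rangle)/\sqrt2$.

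The two-qubit gate $e^{i\pi X\otimes Y/8}e^{-i\pi Y\otimes X/8}$ costs two $T$-gates. It fixes $|00\rangle$ and maps $|10\rangle$ to $(|10\rangle-|01\rangle)/\sqrt2$. A binary tree of $p-1$ such gates in each register spreads $e_1$ evenly over $e_1,\dots,e_p$, up to signs. Controlled-$Z$ gates between the registers then set each sign freely. With $4(p-1)\le t$ $T$-gates we thus obtain

$$\frac{|\mathbf 0\rangle+|\phi_B\rangle}{\sqrt2},\qquad|\phi_B\rangle=\frac1p\sum_{i,j}B_{ij}|e_i,e_j\rangle,\tag{10}$$

for every $B\in\{\pm1\}^{p\times p}$.

Draw $B$ uniformly and put $\alpha=8\epsilon\le1/2$. Each sample has a uniform label $y$ and the state $\sqrt{1-\alpha^2}|\mathbf 0\rangle+y\alpha|\phi_B\rangle$. Then

$$\Delta=\gamma\big(|\mathbf 0\rangle\langle\phi_B|+|\phi_B\rangle\langle\mathbf 0|\big),\qquad\gamma=\alpha\sqrt{1-\alpha^2}\ge6\epsilon.$$

For the output $H$ of a learner, put $h_{ij}=2\operatorname{Re}\langle e_i,e_j|H|\mathbf 0\rangle$. Since $\|2H-I\|\le1$, we have $\sum h_{ij}^2\le1$. Also $\operatorname{tr}(H\Delta)=\gamma\,\Xi$, where $\Xi=p^{-1}\sum B_{ij}h_{ij}\in[-1,1]$.

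The projector onto (10) has $\Xi=1$. A successful learner therefore has $\Xi\ge5/6$ with probability at least $2/3$, and so $\mathbb E\,\Xi\ge\frac59-\frac13=\frac29$.

Let $B'$ be $B$ with entry $(i,j)$ flipped. For each label, the two sample states have inner product $1-2\alpha^2/p^2$. Fidelity is multiplicative and does not decrease under measurement. Hence the laws $\mu_B,\mu_{B'}$ of the output after $n$ samples satisfy

$$\int(\sqrt{d\mu_B}-\sqrt{d\mu_{B'}})^2\le2-2(1-2\alpha^2/p^2)^n\le4n\alpha^2/p^2=:\zeta^2.$$

Factor $d\mu_B-d\mu_{B'}$ as a difference of squares and apply the Cauchy–Schwarz inequality:

$$\mathbb E[B_{ij}h_{ij}]=\tfrac12\,\mathbb E_B\!\int B_{ij}h_{ij}\,(d\mu_B-d\mu_{B'})\le\zeta\sqrt{\mathbb E\,h_{ij}^2}.$$

Summing over the $p^2$ entries and applying Cauchy–Schwarz again gives $\mathbb E\,\Xi\le\zeta$. Thus $n\ge p^2/(81\alpha^2)=\Omega(t^2/\epsilon^2)$. ∎

### D. Proof of Theorem 3

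Here $M_0=I$ and $M=\Pi$. By (9), the predictor $H$ found in the proof of Proposition 1 is the projector onto the space fixed by the signed stabilizers with labels in $W\cap G$.

Draw $\ell=\lceil\log_2(1/\eta)\rceil$ independent uniform elements of this group. Let $H'$ project onto their common $+1$ eigenspace. Then $\mathbb EH'=H+2^{-\ell}(I-H)$, so some choice has $L_D(H')\le L_D(H)+\eta$.

It therefore suffices to list the zero effect and all projectors defined by $\ell$ commuting signed Pauli operators whose labels lie in the span of the differences of at most $s$ outcomes. This list has at most $1+(em/s)^s2^{s\ell}$ members, and the logarithm of this number is $O(\lambda\log\frac1\eta)$. The proof of Theorem 1, with $\eta=\epsilon/4$, gives the upper bound.

For the lower bound, consider basis states supported on the first $k+1$ qubits. The class contains the diagonal projector onto every affine hyperplane of $\mathbb F_2^{k+1}$. These hyperplanes shatter the $k+1$ unit vectors, so the VC bound of Remark 1 applies. ∎

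### E. Proof of Proposition 2

Assume $q\ge2$. We use three standard properties of stabilizer states. There are at least $2^{q^2/2}$ of them, distinct ones have overlap at most $1/\sqrt2$ in modulus, and they form a 2-design.

Draw a stabilizer state $|S\rangle$ uniformly, and let $\rho_+=|S\rangle\langle S|/2$ and $\rho_-=I/(2d)$. A successful output satisfies

$$\langle S|H|S\rangle-\operatorname{tr}H/d\ge9/10-1/d\ge1/2.\tag{11}$$

For a fixed effect $H$, the 2-design property shows that the left side has mean zero and variance at most $1/(4d)$. So (11) holds for at most a fraction $1/d$ of the states. Fano's inequality then gives $I(S;H)\ge\frac23\ln d-\ln2=\Omega(q)$.

A proper output has trace one, so (11) becomes $\langle S|H|S\rangle\ge9/10$. This holds for at most one $S$, because a sum of two distinct stabilizer projectors has norm at most $1+1/\sqrt2<9/5$. Hence a proper learner has $I(S;H)=\Omega(q^2)$.

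Now condition on the labels and the learner's randomness, which are independent of $S$. Only the copies of $|S\rangle$ carry information, and there are at most $n$ of them. Holevo's bound gives $I(S;H)\le n\ln d$, which proves item 1.

Refine a single-copy measurement to the form $\{d\,u_x|v_x\rangle\langle v_x|\}$, with unit vectors $v_x$ and $\sum_xu_x=1$. Put $\omega(S,x)=d|\langle v_x|S\rangle|^2$. The 2-design property gives $\mathbb E_S\,\omega(S,x)^2\le2$ under the uniform law. If $S$ has density $f$ relative to that law, Jensen's inequality yields

$$I(S;x)\le\mathbb E\ln\omega=\mathbb E\ln f+\mathbb E\ln(\omega/f)\le\mathbb E\ln f+\ln2.$$

Nonadaptive outcomes are independent given $S$. Taking $f=1$ gives $I(S;H)\le n\ln2$, which proves items 2 and 3.

For adaptive measurements, take $f$ to be the posterior density. The information $I_j$ in the first $j$ outcomes then satisfies $I_{j+1}\le2I_j+\ln2$. Thus $I(S;H)\le2^n\ln2$, which proves item 4. ∎

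### F. Proof of Fact 1

We follow the approach of [4] and use the Fawzi–Renner theorem [22]. It implies that, for every finite-dimensional state $\sigma_{\mathsf{ABJ}}$, some channel $\mathsf B\to\mathsf{BJ}$ maps $\sigma_{\mathsf{AB}}$ to within trace distance $\sqrt{I(\mathsf A;\mathsf J|\mathsf B)}$ of $\sigma_{\mathsf{ABJ}}$.

The $N$-outcome measurements on $n$ samples form a compact convex set, and the expected excess loss is affine on it. By the minimax theorem, it suffices to treat a finitely supported prior on $D$.

Let $\mathsf J$ hold the index of the best predictor, and let $\mathsf A_1,\dots,\mathsf A_n$ be the samples. Since $I(\mathsf J;\mathsf A_1\cdots\mathsf A_n)\le\ln N$, the chain rule gives an $i$ with $I(\mathsf A_i;\mathsf J|\mathsf A_{<i})\le(\ln N)/n$. Apply the recovery channel to $\mathsf A_{<i}$ and output the index that it produces.

Consider the test that applies the indexed predictor to $\mathsf A_i$ and checks for an error. In the original state, the error probability is the expected optimal loss. In the recovered state, it is the expected loss of the output, because $\mathsf A_i$ is independent of $\mathsf A_{<i}$ given $D$. The two probabilities differ by at most $\sqrt{(\ln N)/n}$. ∎

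## Conclusion

An unknown Clifford encoding can add $\Theta(q^2)$ to the logarithm of the number of extreme points of a class, yet its cost in samples does not grow with $q$. For circuits ending in an all-zero test, the sample complexity is governed by the square of the number of non-Clifford gates. Neither risk minimization over the class nor single-copy measurements can achieve a bound independent of $q$.

Two questions remain open. The bounds in Theorem 2 do not match when $t$ is much smaller than $\log\frac1\epsilon$. Also, the selection step is not known to be computationally efficient, and we do not know whether the same rates can be attained in polynomial time.
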